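# One Extra Edge Is Necessary and Sufficient for Learning *k*-acceptable Languages from Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A language over an ordered alphabet is *k*-acceptable if it is recognized by a *k*-DFA, a deterministic automaton with at most *k* interval-labelled edges leaving each state. The known learners for these languages converge to the target, but they guarantee no bound in terms of *k* on the edges of their earlier hypotheses. We determine exactly which bound can be kept. Unless P = NP, for every *k* ≥ 2 and every alphabet with more than *k* letters, the class is not identifiable from polynomial time and data in terms of *k*-DFAs. This corrects a theorem of Jitpattanakul and Surarerks. Our main result is that the class is identifiable in terms of (*k*+1)-DFAs. On every sample, our algorithm returns a consistent automaton whose maximum number of edges per state is within one of the optimum. Its running time is bounded by one polynomial for all *k*, and it depends on the alphabet only through the bit length of a letter.

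**Keywords:** k-acceptable languages, identification in the limit, consistency problem, symbolic automata, additive approximation

## 1. INTRODUCTION

In Gold's model [1], a learner receives examples of a language and must eventually settle on a correct description of it. De la Higuera [2] added two requirements of efficiency. The learner must always return a hypothesis consistent with its sample in polynomial time, and it must be correct as soon as the sample contains a characteristic set of polynomial size. A learner cannot tell whether such a set has arrived, so the first requirement is its only guarantee on arbitrary data.

When letters are pitches, measurements or character codes, an automaton with one transition per letter is too large. In his list of open problems, de la Higuera [3] therefore introduced *k*-edge automata (*k*-DFAs), in which each state has at most *k* outgoing intervals. Jitpattanakul and Surarerks [4] proposed the algorithm *KACLI* and stated that the corresponding languages are identifiable from polynomial time and data in terms of *k*-DFAs. However, no step of *KACLI* enforces the bound *k*.

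Later work treats these machines as symbolic automata. Mens and Maler [5] learn them from queries. Fisman, Frenkel and Zilles [6] identify them from polynomial time and data, and Habermehl and Loulergue [7] do so with smaller characteristic sets. Both passive learners allow hypotheses with any number of edges per state. For example, the learner of [6] falls back on the prefix tree, which may use one edge per letter. The classical hardness results [8, 9] and their recent refinement [10] concern the number of states. None of these results tells us whether the bound on edges, which is the purpose of the model, can be respected.

In this paper we answer that question. For each *k* ≥ 2, it is NP-complete to decide whether some *k*-DFA is consistent with a sample, even with no limit on the number of states. Hence Theorem 4.4 of [4], with *k*-DFAs as hypotheses, is false unless P = NP. On the other hand, whenever a consistent *k*-DFA exists, we find a consistent (*k*+1)-DFA in polynomial time. That consistency can obstruct efficient learning was shown for pattern languages by Wiehagen and Zeugmann [11]. That a larger hypothesis class can restore efficiency goes back to Pitt and Valiant [12]. Here the smallest possible enlargement suffices, as it does for spanning trees of minimum degree [13].

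The algorithm rests on two ideas. The first is to spend the extra edge at the median letter, so that every subproblem but one has at most half the size. A recursion of this shape also appears in [14]. It remains to find the ends of the intervals. Nested binary search, as used for thresholds of decision trees [15, 16], would lose a logarithmic factor on each of logarithmically many levels. The second idea removes this loss. We encode the few important interval ends of an unknown optimal automaton by a short code, and let all searches share one set of candidate codes. Every failed attempt halves this set. The halving principle is classical [17], and a related use of it for fixed points appears in [18].

Section 2 fixes the notation. Section 3 proves the structural properties that we need. Section 4 gives the negative result and then the algorithm and its analysis. Section 5 concludes.

## 2. PRELIMINARIES

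### 2.1 Ordered Alphabets and Automata

The alphabet $\Sigma$ is a finite interval of integers, written in binary and ordered as usual. The null string is $\lambda$, and $w_i$ is the $i$th letter of $w$. Logarithms have base 2.

An *automaton* $M=(\Sigma,Q,q_0,F,\Delta)$ has a finite set $Q$ of states, an initial state $q_0$, accepting states $F$, and a set $\Delta$ of *edges* $(q,[a,b],q')$. The intervals of the edges leaving one state are pairwise disjoint. Reading a letter of $[a,b]$ in state $q$ leads to $q'$. A string is accepted if it can be read completely from $q_0$ and leads to $F$. The *degree* of $M$ is the largest number of edges leaving a state.

**Definition 2.1**

A *$k$-DFA* is an automaton of degree at most $k$. The class of languages recognized by $k$-DFAs is denoted by $k$-ACC.

**Remark:** The definition in [4] also names rejecting states and lets intervals with a common target overlap. The former do not affect the language and the latter can be merged.

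### 2.2 Samples and the Learning Criterion

A *sample* $S=(S_+,S_-)$ consists of two disjoint finite sets of strings, the positive and the negative examples. We also regard $S$ as one set of labelled strings, of size $\|S\|=\sum_{w\in S}(|w|+1)$. It is a *sample of $L$* if $S_+\subseteq L$ and $S_-\cap L=\varnothing$. An automaton is *consistent* with $S$ if $S$ is a sample of its language. Polynomial time means polynomial in $\|S\|$ and $\log|\Sigma|$.

**Definition 2.2** [2]

Let $K\ge k$. The class $k$-ACC is *identifiable from polynomial time and data in terms of $K$-DFAs* if some algorithm satisfies the following conditions.

1. Given a sample of a language in $k$-ACC, it returns a consistent $K$-DFA in polynomial time.
2. Every language $L$ recognized by a $k$-DFA with $n$ states has a sample $CS$, of size polynomial in $n$, such that the algorithm returns an automaton for $L$ on every sample of $L$ containing $CS$.

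In [4], condition 1 is demanded of all samples. Restricting it to samples of languages in the class only strengthens our negative result.

## 3. THE EDGE NUMBER OF A SAMPLE AND ITS PROPERTIES

**Definition 3.1**

The *edge number* $\kappa(S)$ is the least $k\ge1$ for which some $k$-DFA is consistent with $S$.

**Example 3.1**

Let $\Sigma=[1,\sigma]$ with $\sigma\ge4$. Let $S_+=\{a1: a\text{ odd}\}\cup\{a3: a\text{ even}\}$ and $S_-=\{a2:a\in\Sigma\}$. An automaton accepting exactly $S_+$ needs $\sigma$ edges at its initial state. The 2-DFA for $\Sigma\{1,3\}$ is consistent with $S$, while a 1-DFA accepting 11 and 23 also accepts 12. Thus $\kappa(S)=2$.

**Proposition 3.1** *If $k=1$ or $|\Sigma|\le k$, a consistent $k$-DFA can be found in polynomial time whenever one exists.*

**Proof:** If $|\Sigma|\le k$, take the prefix tree of $S_+$. If $k=1$, take a path whose $i$th edge is the smallest interval containing the $i$th letters of the positive examples. Let it accept at the lengths of the positive examples. Its language contains $S_+$ and is contained in the language of every 1-DFA accepting $S_+$. ■

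We now describe how to choose the edges of a single state. Letters absent from $S$ do not affect consistency. In this section and in Sections 4.2.1–4.2.3, we therefore replace the letters of $S$ by their ranks $1,\dots,\sigma$, where $\sigma\le\|S\|$.

**Definition 3.2**

A *cell* is a pair $(Y,i)$, where $Y\subseteq S$ and all strings of $Y$ have length at least $i$. A *solution* of the cell is a $(k+1)$-DFA consistent with the examples of $Y$ after their first $i$ letters are deleted. We write
$$Y[a,b]=\{w\in Y:\ |w|>i,\ a\le w_{i+1}\le b\}.$$
A letter $a$ is *required* if $Y[a,a]$ contains a positive example.

For the analysis only, fix a $k$-DFA $M^*$ consistent with $S$, if there is one. A *node of depth $i$* is a path of $i$ edges of $M^*$ from its initial state. It *contains* the examples whose first $i$ letters are read along that path. The nodes form a tree.

A cell $(Y,i)$ is *coherent* if $Y$ is nonempty and contained in a node of depth $i$. The at most $k$ intervals leaving the last state of that node are the *true intervals* of the cell. A coherent cell has three immediate properties:

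- its strings of length $i$ all have the same label;
- every required letter lies in a true interval;
- if $[a,b]$ lies in a true interval and $Y[a,b]\ne\varnothing$, then $(Y[a,b],i+1)$ is coherent.

Consider any cell with a required letter. Its *median* $c$ is the least letter with $|Y[1,c]|>|Y[1,\sigma]|/2$. Its *sides* are $Y[1,c-1]$ and $Y[c+1,\sigma]$. Each side contains at most half of $Y[1,\sigma]$.

**Definition 3.3**

A *left chain* is a possibly empty sequence of intervals $[a_1,t_1],\dots,[a_p,t_p]$ inside $[1,c-1]$ that covers all required letters below $c$. Here $a_j$ is the least required letter above $t_{j-1}$, and $t_0=0$.

In a coherent cell, the chain is *full* if $t_j\ge\min(t_j^*,c-1)$ for all $j$, where $t_j^*$ is the right end of the true interval containing $a_j$.

*Right chains* $[t'_1,a'_1],\dots,[t'_{p'},a'_{p'}]$ and their fullness are defined by reversing the order of the alphabet.

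Given a left and a right chain, the **splitting rule** chooses a *central interval* $I$.

- If $p+p'\le k$, keep both chains and put $I=[c,c]$.
- If $p+p'=k+1$ and $p,p'\ge1$, discard the last interval on the smaller side, taking the left side in case of a tie. Put $I=[a_p,c]$ if that side is the left one, and $I=[c,a'_{p'}]$ otherwise.
- In all other cases the rule fails.

**Proposition 3.2**

*(i) If the rule does not fail, then $I$ and the kept intervals are at most $k+1$ disjoint intervals covering all required letters. Moreover, $Y[I]$ is disjoint from a side of maximum size.*

*(ii) If the cell is coherent and both chains are full, then the rule does not fail, and $(Y[I],i+1)$ is coherent or has no positive example.*

**Proof:** Part (i) follows directly from the rule.

For (ii), if $j<p$ then $t_j<a_{j+1}\le c-1$, so fullness gives $a_{j+1}>t_j^*$. Hence $a_1,\dots,a_p$ lie in distinct true intervals and $p\le k$. The same holds on the right. In the sequence
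$$a_1<\dots<a_p<a'_{p'}<\dots<a'_1,$$
the only neighbours that can share a true interval are $a_p$ and $a'_{p'}$. Thus $p+p'\le k+1$.

If equality holds, then $p,p'\ge1$ and $[a_p,a'_{p'}]$ lies in a true interval. So does $I$. Otherwise $I=[c,c]$, and either $c$ is required, hence lies in a true interval, or $Y[I]$ has no positive example. ■

## 4. LEARNABILITY WITH A BOUNDED NUMBER OF EDGES

We first allow the hypotheses $k$ edges per state, and then $k+1$.

### 4.1 Learning in Terms of *k*-DFAs

**Theorem 4.1** *Fix $k\ge2$ and an alphabet with more than $k$ letters. It is NP-complete to decide whether $\kappa(S)\le k$.*

**Proof:** A consistent $k$-DFA can be unfolded along the examples into a tree with at most $\|S\|+1$ states. So the problem is in NP.

We reduce from satisfiability. Name $k+1$ consecutive letters $0,1,\dots,k$. Take a CNF formula in $x_1,\dots,x_\ell$ in which no clause is empty or contains complementary literals. For a clause $C$, let $w(C)$ be the string of length $\ell$ whose $v$th letter is 0 if $x_v\in C$, is 2 if $\neg x_v\in C$, and is 1 otherwise. For $1\le v\le\ell$, put $g(v,j)=1^{v-1}\,j\,1^{\ell-v}$. The sample consists of:

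- the negative example $1^\ell$ and the positive examples $w(C)$;
- the positive examples $g(v,j)1$, for all $v$ and $0\le j\le k$;
- the examples $g(v,j)11$, for all $v$ and $2\le j\le k$, which are positive exactly when $j$ is even.

Suppose that a $k$-DFA is consistent with this sample. Let $q_v$ be the state reached by $1^v$, which exists because $1^{\ell+1}$ is positive. By the second group, all $k+1$ letters can be read in $q_{v-1}$. So two consecutive letters $j,j+1$ share an edge. By the third group, $j\le1$. Hence 0 or 2 leads from $q_{v-1}$ to $q_v$. Make $x_v$ false if 0 does, and true otherwise. If a clause $C$ were false, then $w(C)$ would reach $q_\ell$, as $1^\ell$ does. These strings have different labels, so the formula is satisfied.

Conversely, take a satisfying assignment. Use states $q_0,\dots,q_\ell$, $u_1,\dots,u_{\ell+1}$ and $\top$, of which $u_{\ell+1}$ and $\top$ accept. Add edges $q_\ell\to\top$, $\top\to\top$ and $u_v\to u_{v+1}$, each labelled $[0,k]$. Give $q_{v-1}$ the following $k$ edges:

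- $[0,1]\to q_v$ and $[2,2]\to\top$, if $x_v$ is false;
- $[0,0]\to\top$ and $[1,2]\to q_v$, if $x_v$ is true;
- for $3\le j\le k$, the edge $[j,j]\to\top$ if $j$ is even, and $[j,j]\to u_v$ if $j$ is odd.

The string $1^\ell$ is rejected, and $w(C)$ enters $\top$ at its first true literal. For odd $j\ge3$, the string $g(v,j)$ reaches $u_\ell$, from which 1 is accepted and 11 is not. Every other $g(v,j)$ reaches $q_\ell$ or $\top$, from which both are accepted. Thus the automaton is consistent. ■

**Corollary 4.1** *If $k\ge2$, $|\Sigma|>k$ and P ≠ NP, then $k$-ACC is not identifiable from polynomial time and data in terms of $k$-DFAs.*

**Proof:** Run a supposed learner on $S$ for its polynomial time bound, and check whether it has returned a consistent $k$-DFA. By condition 1, this decides whether $\kappa(S)\le k$. ■

### 4.2 Learning in Terms of (*k*+1)-DFAs

We describe an algorithm *SOLVE* that finds a solution of every coherent cell. After proving its correctness and its time bound, we combine it with characteristic sets.

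### 4.2.1 The algorithm *SOLVE*

The following parameters stay fixed throughout the recursion:
$$N=\max(\|S\|,2^{16}),\qquad h=\lfloor\tfrac12\log\log N\rfloor,\qquad r=2^h,\qquad D=6r .$$
Thus $r\ge4$ and $r^2\le\log N<4r^2$.

Let $U$ be the lexicographically ordered set of tuples $(\pi,i,\mathit{side},t)$. Here $\pi$ is a binary word of length at most $h$, $0\le i<N$, $\mathit{side}\in\{\text{left},\text{right}\}$, and $1\le t\le\sigma$. We have $|U|\le N^3$. A *code* is an element $z$ of $U^D$. Its *prediction* is
$$f_z(\pi,i,a)=\min\{t\ge a:\ (\pi,i,\text{left},t)\text{ is a coordinate of }z\},$$
where $\min\varnothing=\infty$.

We describe only the work on left sides. On right sides everything is mirrored by $a\mapsto\sigma+1-a$, and the tuples marked "right" are used.

Consider a coherent cell $(X,i_0)$ with $m=|X|\ge2$, and put $s=m/r$. We define the code that the algorithm would like to know. Consider only nodes of depth at least $i_0$ that meet $X$, and count only their strings in $X$. List $X$ so that the strings of each node are consecutive. The string in position $j$, for $0\le j<m$, receives the *address* $\lfloor j/s\rfloor$, written with $h$ bits.

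The address of a node is the longest common prefix of the addresses of its strings. The address of a coherent cell $(Y,i)$, with $Y\subseteq X$ and $i\ge i_0$, is that of its node. The address of a child extends that of its parent.

**Lemma 4.1** *There is a code $z^*$ with the following property. Let $(Y,i)$ be a coherent cell with $Y\subseteq X$, $i\ge i_0$, address $\pi$ and median $c$. Let $a$ lie in a true interval with right end $t^*<c$, and suppose that $|Y[a,t^*]|>s$. Then $f_{z^*}(\pi,i,a)=t^*$. The mirrored statement holds for the same code.*

**Proof:** Call a node *big* if it contains more than $s$ strings. Call it *major* if it is big and its parent has more than $s$ strings outside it.

The big nodes form a tree with fewer than $r$ leaves, so fewer than $2r$ of them have a big sibling. If a major node has no big sibling, then its parent is the deepest big node of more than $s$ strings. There are fewer than $r$ such parents. Hence there are fewer than $3r$ major nodes.

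For each major node, record $(\pi,i,\text{left},t)$, where $\pi$ and $i$ are the address and depth of its parent, and $t$ is the right end of its last edge. Record also the mirrored tuple for the left end. Let $z^*$ list these tuples, with repetitions to fill $D$ coordinates. If there are none, $z^*$ is arbitrary.

A parent of a major node has at least $2(\lfloor s\rfloor+1)$ strings, while at most $\lceil s\rceil$ strings share an address. So its address $\pi$ is shorter than $h$, and it contains both an address starting with $\pi0$ and one starting with $\pi1$. Addresses are nondecreasing along the list, so two disjoint consecutive blocks cannot both have this property. A parent of a major node is therefore determined by its address and depth.

In the situation of the lemma, the child along the true interval of $a$ is big. The set $Y[c,\sigma]$ lies outside it and has at least $|Y[1,c-1]|>s$ strings. So the child is major and $(\pi,i,\text{left},t^*)$ is recorded. All recorded tuples $(\pi,i,\text{left},t)$ give right ends of true intervals of this same cell. The least of them with $t\ge a$ is $t^*$. ■

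The algorithm is shown in Figure 1. It knows neither $z^*$ nor the addresses. The procedures *TEST* and *TRY* receive a cell, a guess $\pi$ of a prefix of its address, and a set $Z$ of codes. They either return a solution, or *fail* and return a subset of $Z$. This subset holds the codes that remain possible if the cell is coherent and the guess is right.

Each call of *SOLVE* has its own value of $s$. The procedures *EXTEND* and *PROBE* use the variables of their callers. We put
$$B=\lceil D\log|U|\rceil+1,\qquad b(e,d)=4(e+d)+10 .$$
Inside *EXTEND*, the symbol $W$ always denotes the current value of
$$W=\{z\in Z:\ lo<f_z(\pi',i,a)<hi\}.$$
A *median prediction* is a value of $f_z(\pi',i,a)$ on $W$ such that at most half of $W$ predicts less and at most half predicts more.

```
SOLVE(X, i0)
  If |X| ≤ 1, return a one-state or one-path solution
  s ← |X|/r
  Call TEST(X, i0, λ, U^D, B); return its solution, or else fail

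TEST(Y, i, π, Z, b)
  If |Y| ≤ 2s, call SOLVE(Y, i); return its solution, or else ∅
  Repeat b times
      Call TRY(Y, i, π, Z)
      If it returns a solution, return it; else Z ← the returned set
  Return Z

TRY(Y, i, π, Z)
  y ← |Y|;  E ← ∅                     (y, π and Z now stay fixed)
  Loop
      If Y has strings of length i with different labels, return E
      Create a state, accepting iff Y has a positive string of length i
      If no letter is required, return the automaton built
      c ← the median of (Y, i)
      Build a left and a right chain, getting each interval from EXTEND
      Apply the splitting rule; if it fails, return E
      Lead each kept interval to its stored solution
      Lead the central interval I to the next state to be created
      (Y, i) ← (Y[I], i+1)

EXTEND(a)
 1  lo ← a−1;  hi ← c
 2  For e ← ⌊log y⌋ down to 1                            (stage e)
 3      t ← the largest integer in [a−1, c−1] with |Y[a,t]| ≤ y/2^e
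 4      If t > lo, call PROBE(t, π, b(e,0))
 5      If lo = c−1, return [a, lo]
 6      If hi < c, leave the loop
 7  If y/2^e ≤ 2s
 8      While hi > lo+1, call PROBE(⌊(lo+hi)/2⌋, π, 1)
 9  Else, for each binary word π' with prefix π and |π'| ≤ h
10      hi ← t;  b ← b(e, |π'|−|π|)
11      Repeat b times: if W ≠ ∅, call PROBE(a median prediction, π', b)
12      E ← E ∪ W
13  If lo < a, make the calling TRY return E; else return [a, lo]

PROBE(x, ρ, b)
  Call TEST(Y[a,x], i+1, ρ, Z, b)
  If it returns a solution, store it and set lo ← x
  Else set hi ← x and add the returned set to E
```

**Figure 1.** The algorithm *SOLVE*.

### 4.2.2 Correctness of the algorithm *SOLVE*

Each side has at most $y/2$ strings. So *EXTEND* is called only when $y\ge2$, and $t=c-1$ in stage 1. Its loop therefore always ends at line 5 or 6. We count lines 7–13 as part of the last stage.

The value $lo$ never decreases. At the start of stage $e$,
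$$lo<c-1\quad\text{and}\quad |Y[a,lo+1]|>y/2^{e+1}. \tag{1}$$
In the first stage this holds because $a$ is required. In later stages it follows from the maximality of the previous $t$. Consequently, every cell probed in stage $e$ has size in $(y/2^{e+1},\,y/2^e]$. In particular, the recursion terminates.

By Proposition 3.2(i) and induction, every returned automaton is a solution, whether or not $M^*$ exists. It is a tree whose states are reached by prefixes of examples, so it has at most $\|S\|+1$ states.

**Lemma 4.2** *The calls of EXTEND made directly by one call of TRY execute stage $e$ at most $2^{e+3}$ times in total.*

**Proof:** By Proposition 3.2(i), a largest side in each iteration is disjoint from the cells of all later iterations. So the sizes of all sides in all iterations add up to at most $2y$.

Charge an execution of stage $e$ to the set $Y[a,lo+1]$ in (1). This set lies in the current side. The next call on that side, if there is one, starts at a letter that is at least $lo+1$ and greater than $a$. Hence each string of a side is charged at most twice. The total charge is at most $4y$, and each execution charges more than $y/2^{e+1}$. ■

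**Lemma 4.3** *A failing call of TRY returns at most $|Z|/2$ codes. A failing call of TEST returns at most $2^{-b}|Z|$ codes.*

**Proof:** We use induction on the size of the cell. For a given size, the second statement follows from the first.

Consider one execution of stage $e$. Line 4 adds at most $2^{-b(e,0)}|Z|$ codes to $E$. Line 8 adds none, since its cells go directly to *SOLVE*.

There are at most $2^d$ words $\pi'$ with $|\pi'|-|\pi|=d$. For each of them, with $b=b(e,d)$, line 11 adds at most $b2^{-b}|Z|$ codes. Each of its probes at least halves $W$, whatever the outcome. So line 12 adds at most $2^{-b}|Z|$ codes.

Since $b+2\le2^{b/2}$, the fraction of $Z$ added in this stage is at most
$$\sum_{d\ge0}2^d\,(b(e,d)+2)\,2^{-b(e,d)}\le\sum_{d\ge0}2^{d}\,2^{-2e-2d-5}=2^{-2e-4}.$$
By Lemma 4.2, $|E|\le\sum_{e\ge1}2^{e+3}2^{-2e-4}|Z|=|Z|/2$. ■

**Lemma 4.4** *SOLVE returns a solution of every coherent cell.*

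**Proof:** We use induction on $|X|$. Let $|X|\ge2$ and take $z^*$ from Lemma 4.1. Consider the calls of *TEST* and *TRY* that belong to this call of *SOLVE*. Call one *valid* if its cell is coherent, its guess is a prefix of the address of the cell, and $z^*\in Z$.

*Claim.* A valid call that fails returns a set containing $z^*$.

We prove the claim by an inner induction on the size of the cell. A valid *TEST* with $|Y|\le2s$ succeeds by the outer induction, because $2s\le|X|/2$. For larger cells, the claim for *TEST* follows from the claim for *TRY*. So consider a valid call of *TRY* in which $z^*$ never enters $E$. We show that it succeeds.

Suppose that an iteration starts with a coherent cell whose address $\pi^*$ extends $\pi$. The test on labels is passed. Consider a call *EXTEND*($a$), and let $t^*$ be the right end of the true interval containing $a$. A probe with $x\le t^*$ and with $\rho$ a prefix of $\pi^*$ makes a valid call on a smaller cell. Every such probe succeeds, since otherwise $z^*$ would enter $E$.

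If *EXTEND* returns at line 5, then $lo=c-1$. Otherwise the probe at line 4 failed, so $t^*<t<c$. There are two cases.

*Case 1: $y/2^e\le2s$.* All probes at line 8 use $\pi$, so $hi>t^*$ is preserved. At the end, $lo=hi-1\ge t^*$.

*Case 2: $y/2^e>2s$.* In the pass with $\pi'=\pi^*$, the inequality $hi>t^*$ holds at line 10 and is preserved. Suppose that $lo<t^*$ at line 12. By (1), $|Y[a,t^*]|>y/2^{e+1}>s$. Lemma 4.1 gives $f_{z^*}(\pi^*,i,a)=t^*$. Then $z^*\in W$, so $z^*$ enters $E$, a contradiction. Hence $lo\ge t^*$, and later passes do not decrease $lo$.

Thus *EXTEND* always returns an interval, and both chains are full. By Proposition 3.2(ii), the splitting rule does not fail. Either the next cell is coherent, and then its address again extends $\pi$, or it has no positive example, and then the next iteration returns a solution. So no iteration fails, and the claim is proved.

The call of *TEST* made by *SOLVE* is valid. If it failed, it would return a set containing $z^*$. By Lemma 4.3, this set would have at most $2^{-B}|U|^D<1$ elements. Hence the call succeeds. ■

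### 4.2.3 Time analysis of the algorithm *SOLVE*

We define the *weight* of a call of *TRY* as the sum of three terms: the size of its cell, the weights of the calls of *TRY* made by its probes, and the sizes of the cells that its probes pass directly to *SOLVE*. Work inside those calls of *SOLVE* is not included.

**Lemma 4.5** *A call of TRY with guess $\pi$ on a cell of size $y$ has weight at most*
$$\Phi=20\,(\log N)^2\; y\,(y/s)^{16}\,4^{\,h-|\pi|}.$$

**Proof:** We use induction on $y$. Note that $y>2s$.

A stage with $y/2^e\le2s$ makes at most $2+\log N$ probes, each contributing at most $y/2^e$. There are at most $\log N$ values of $e$. By Lemma 4.2, these stages and the cell itself contribute at most
$$y+8y\,(2+\log N)\log N\le10\,y(\log N)^2\le\Phi/2 .$$

Now consider a stage with $y/2^e>2s$, and write $b=b(e,d)$. It makes at most $2^d(b+1)$ probes whose guess has length $|\pi|+d$. Each probe makes at most $b$ calls of *TRY*, or one call of *SOLVE*. Each such call contributes at most $2^{-17e}4^{-d}\Phi$. For *TRY* this is the induction hypothesis. For *SOLVE* it holds because this quantity is at least $y/2^e$.

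We have $b+1\le15e(d+1)$ and $\sum_{d\ge0}(d+1)^22^{-d}=12$. So these stages contribute at most
$$\Phi\sum_{e\ge1}\sum_{d\ge0}2^{e+3}\,2^d\,b(b+1)\,2^{-17e}4^{-d}\ \le\ 8\cdot225\cdot12\;\Phi\sum_{e\ge1}e^22^{-16e}\ <\ \Phi/2 .$$
The two bounds add up to at most $\Phi$. ■

**Lemma 4.6** *SOLVE$(S,0)$ can be implemented in time $N^{O(1)}$, with an absolute exponent.*

**Proof:** We first count the calls. Since $\log N<4r^2$, we have $B\le73r^3$. By Lemma 4.5, the outermost calls of *TRY* in one call of *SOLVE* on $m$ strings have total weight at most
$$73r^3\cdot320r^4\cdot m\,r^{16}\cdot r^2\le m\,r^{33}. \tag{2}$$

Each cell passed on to *SOLVE* has size at most $2m/r\le m/\sqrt r$. So calls of *SOLVE* on at least two strings occur only at nesting depths $j\le2\log_rN$. By (2), the cells at such a depth have total size at most $Nr^{33j}\le N^{67}$. Probed cells are nonempty, so there are polynomially many calls of *SOLVE* and *TRY*. Apart from its subcalls, each performs polynomially many elementary steps and operations on sets of codes.

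It remains to implement these operations, since $U^D$ is too large to list. Fix one call of *SOLVE* and exclude the calls of *SOLVE* nested in it. All its sets of codes are obtained from $U^D$ by unions and intersections with sets
$$\{z:\ lo<f_z(\pi',i,a)<hi\}.$$
Membership in such a set depends only on how the coordinates of $z$ compare with three elements of $U$. These are the tuples $(\pi',i,\mathit{side},x)$ for $x\in\{a,lo+1,hi\}$. Call them *marks*.

New marks arise only in lines 9–12, at the start of a pass or after a probe. One execution of these lines has fewer than $2r$ passes. By (1), its probes and the failed probe preceding it all concern cells of size greater than $s$. By (2), there are at most $mr^{33}/s=r^{34}$ such probes. Hence there are at most $3(2r+1)r^{34}<r^{37}$ marks.

Cut $U$ just before each mark. This gives at most $r^{37}$ segments, and every set of codes in use is a union of products of $D$ segments. The number of such products is at most
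$$r^{37D}=2^{O(r\log r)}=2^{O(\sqrt{\log N}\,\log\log N)}=N^{o(1)} .$$
We store each set as a list of these products and refine the lists when a mark is added. Unions, intersections and exact cardinalities then take polynomial time. To find a median prediction, we count for each letter $x$ the codes of $W$ that predict less than $x$, using one temporary mark. ■

**Theorem 4.2** *A deterministic polynomial-time algorithm returns, for every sample $S$, an integer $k_0$ with $k_0\le\kappa(S)\le k_0+1$ and a $(k_0+1)$-DFA consistent with $S$.*

**Proof:** Run *SOLVE*$(S,0)$ for $k=1,2,\dots$, and let $k_0$ be the first value for which it succeeds. The empty sample is trivial. Otherwise, for $k=\kappa(S)\le\max(1,\sigma)$, the cell $(S,0)$ is coherent. So $k_0\le\kappa(S)$ by Lemma 4.4. The returned solution shows that $\kappa(S)\le k_0+1$. The time bound follows from Lemma 4.6. Finally, replace the ranks at the ends of each interval by the original letters. ■

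### 4.2.4 Characteristic sets

We return to the original alphabet. The construction below follows the usual method [8, 19], which was adapted to intervals in [4, 6, 7]. We give the proof because we also need the characteristic set to force the degree of the target.

Let $L$ be recognized by a $k$-DFA $M$ with $n$ states. Strings $u,v$ are *equivalent* if $uw\in L\Leftrightarrow vw\in L$ for all $w$. A string is *live* if it is a prefix of a string of $L$. Let $SP$ consist of the least strings of the at most $n+1$ classes, ordered by length and then lexicographically.

For $u\in SP$, a *run* of $u$ is a maximal interval of letters $a$ on which the class of $ua$ is constant. The run is live if these strings $ua$ are live. The *canonical automaton* $M_L$ has as states $\lambda$ and the live members of $SP$. It has one edge for each live run, leading to the representative of the class of $ua$, and its accepting states are those in $L$.

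The automaton $M_L$ recognizes $L$ and has at most $n$ states. Each live run of $u$ contains a whole edge interval of the state that $u$ reaches in $M$. So $M_L$ is a $k$-DFA. Two runs that are not live cannot be adjacent, so each $u$ has at most $2k+1$ runs.

**Lemma 4.7** *There is a polynomial-time map $H$ from samples to automata with the following property. Every $L$ as above has a sample $CS$, consisting of $O(kn^2)$ strings of length $O(n)$, such that every sample $S\supseteq CS$ of $L$ satisfies $H(S)=M_L$ and $\kappa(S)\ge\deg M_L$.*

**Proof:** Let $\mathit{Ker}$ be the set of strings $ua$ in which $u\in SP$ and $a$ is the least letter of a run of $u$. Put into $CS$, with their correct labels:

- all strings of $SP$, and a shortest extension in $L$ of each live string of $\mathit{Ker}$;
- the strings $vw$ and $v'w$, for a shortest $w$ distinguishing $v$ from $v'$, whenever $v\in SP$ and $v'\in SP\cup \mathit{Ker}$ are inequivalent, or $v,v'\in \mathit{Ker}$ come from adjacent runs of one string $u$.

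Members of $SP$ and the added suffixes have length at most $n$, which gives the size bound.

We now define $H$. Call $v,v'$ *apart* if $vw$ and $v'w$ occur in $S$ with different labels for some $w$. Keep $\lambda$. Scan the other prefixes of the examples in the order above, and keep each one that is apart from all those kept before. The kept strings are the states, and those in $S_+$ accept.

Let $u$ be kept, and let $a$ be a letter of $S$ or the least letter of $\Sigma$. Call $a$ *settled* at $u$ if exactly one kept string is not apart from $ua$. That string is its target. Send every letter to the target of the nearest settled letter at or below it, if there is one. Remove all edges into states from which nothing is accepted, and remove those states except $\lambda$. Finally, merge adjacent intervals with equal targets. Working with intervals, all this takes polynomial time.

Let $S\supseteq CS$ be a sample of $L$. Equivalent strings are never apart, while distinct members of $SP$ are apart. By induction along the scan, exactly $SP$ is kept. The representative of $ua$ is not apart from $ua$, so every settled letter has the correct target. The least letter of each run is settled, by the choice of $CS$. Hence every letter has the correct target and $H(S)=M_L$.

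Lastly, take any automaton consistent with $CS$, and let $a<a''$ be the least letters of two live runs of $u$. Both $ua$ and $ua''$ are prefixes of positive examples, so both letters lie on edges of the state reached by $u$. If they shared an edge, it would also contain the least letter $a'$ of the run following that of $a$. This is impossible, because $ua$ and $ua'$ are apart. So the automaton has degree at least $\deg M_L$. ■

**Theorem 4.3** *There is one deterministic polynomial-time learner, which is not given $k$, with the following properties.*

1. *On every sample $S$, it returns a consistent automaton of degree at most $\kappa(S)+1$.*
2. *If $L$ is recognized by a $k$-DFA with $n$ states, then $L$ has a sample $CS$ of size $O(kn^3)$ such that the learner returns the $k$-DFA $M_L$ on every sample of $L$ containing $CS$.*

**Proof:** Compute $k_0$ and an automaton $G$ by Theorem 4.2. Return $H(S)$ if it is consistent with $S$ and has degree at most $k_0+1$. Otherwise return $G$. The first property holds because $k_0\le\kappa(S)$. If $S$ is a sample of $L$ containing the set of Lemma 4.7, then $H(S)=M_L$ and $\deg M_L\le\kappa(S)\le k_0+1$. So $M_L$ is returned. ■

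**Theorem 4.4** *Let $K\ge k\ge1$. If $K>k$, or $k=1$, or $|\Sigma|\le k$, then $k$-ACC is identifiable from polynomial time and data in terms of $K$-DFAs. In every other case it is not, unless P = NP.*

**Proof:** A sample of a language in $k$-ACC has $\kappa(S)\le k$, so Theorem 4.3 covers $K>k$. If $k=1$ or $|\Sigma|\le k$, return $H(S)$ when it is a consistent $k$-DFA, and otherwise use Proposition 3.1. The remaining case is Corollary 4.1. ■

## 5. CONCLUSION

We have determined how many edges per state an efficient consistent learner of $k$-acceptable languages needs. Outside two elementary cases, $k$ edges are impossible unless P = NP. With $k+1$ edges, learning is possible over every finite totally ordered alphabet, without knowledge of $k$. The extra edge is used only before convergence, since the final hypothesis is the canonical $k$-DFA of the target.

The exponent of our time bound is large, and we have not tried to reduce it. It remains open whether the same guarantee can be reached with a practical running time, and what can be achieved over partially ordered alphabets.
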